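# The Approximate Representational Power of Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Zhang showed that a Bayesian network with at most $k$ parents per node cannot represent a function containing a $(k+1)$-XOR. We ask what remains of this barrier when a vanishing fraction of errors is allowed. We consider many-valued XORs, in which the class and the attributes share one alphabet and changing any one attribute changes the class. Examples are uniformly distributed, the alphabet may grow, and all other nodes are observed at fixed values. In this setting the barrier moves from $k$ to $(2-o(1))k$. Every XOR on more than $2k$ attributes forces a positive error rate depending only on $k$, while suitably chosen XORs on $(2-o(1))k$ attributes can be classified with arbitrarily small error. We also show that three observed nodes outside the XOR suffice to pass the original barrier, and that two do not.

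## 1. Introduction

A Bayesian network (BN) defines a joint distribution as a product of conditional probability tables, one for each node given its parents (Pearl, 1988). Its *order* is the largest number of parents of a node. Any node can serve as the class, which is predicted to be its most probable value given all other nodes.

Ling and Zhang (2002) proved that, whatever values the remaining nodes are fixed at, a BN of order $k$ cannot compute the XOR of $k+1$ attributes. Their XORs use two values of each variable. The defining property makes sense for any number of values.

**Definition 1** Let $V$ be a set of $n\ge2$ values. A function $f:V^m\to V$ is an *$n$-valued $m$-XOR*, or simply an *$m$-XOR*, if changing the value of one attribute always changes the value of $f$.

For $n=2$ these are the parity function and its negation. Addition modulo $n$ is another example. In combinatorics, $m$-XORs are called Latin hypercubes of dimension $m$.

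**Definition 2** Let $G$ be a BN with a class node $A_0$ and attributes $A_1,\dots,A_m$, all with values in $V$, and with $e\ge0$ further discrete *context nodes*, observed at fixed values $b$. An example $a\in V^m$ is *correct* for $f$ if
$$P_G(f(a),a,b)>P_G(c,a,b)\qquad\text{for all }c\ne f(a).$$
The *error* is the fraction of the $n^m$ examples that are not correct.

Context nodes are the "fixed attributes" of Ling and Zhang's main theorem. No node is hidden.

**Definition 3** The *approximate representational order* $M(k)$ is the largest $m$ with the following property: for every $\eta>0$, some BN of order at most $k$ has error at most $\eta$ on some $m$-XOR. The alphabet, the XOR and the context may depend on $\eta$.

Clearly $M(k)\ge k$, and there is reason to expect equality. For even $n$, the table of addition modulo $n$ splits into two-valued XORs. A BN of order $k<m$ therefore has error at least $2^{-(k+1)}$ on it, however large $n$ is.

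Is the same true, with some positive constant, of every XOR? It is not. Our main result is
$$M(k)\le 2k\quad\text{for all }k\ge1,\qquad\qquad \lim_{k\to\infty}\frac{M(k)}{k}=2 .$$
We also determine how much context a BN of order less than $m$ needs in order to approximate an $m$-XOR, where $m\ge2$.

| Context nodes | Error |
|---|---|
| none | at least $\lfloor n^2/4\rfloor/n^2$, and this is attained |
| at most two | at least an absolute positive constant |
| three | at most $6/n$ for an explicit $8$-XOR, for every even $n$ |

## 2. Related Work

Nakamura et al. (2005) studied the dimension needed to embed BN classifiers in an inner product space. Varando et al. (2015) described their decision functions by polynomials, and Varando et al. (2018) extended the XOR obstruction to classifiers with Markov properties. These results concern exact classification. For Boolean parity, Aspnes et al. (1994) bounded the error of every polynomial of a given degree. Such bounds do not settle our question, because a many-valued XOR need not contain any two-valued XOR on two or more attributes.

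The closest work concerns *defining sets*, which are sets of entries contained in only one Latin square. Hatami and Qian (2016) proved that a defining set has at least $n^2/10^4$ entries for large $n$. Bean (2026) obtained the optimal bound $\lfloor n^2/4\rfloor$. The complementary number $\lceil 3n^2/4\rceil$ is the border subrank of $n\times n$ matrix multiplication, by a construction of Strassen (1987) and an upper bound of Kopparty, Moshkovitz and Zuiddam (2020). The first row of our table follows from that theorem.

All of these are two-dimensional results. We show that in dimension five a defining set can have vanishing density. To our knowledge, neither this phenomenon nor $M(k)$ has been studied before.

Several of our tools are borrowed. Discarding the values on which errors concentrate follows Hatami and Qian. Correcting nearly uniform weights to obtain prescribed marginals is familiar from fractional decompositions (Montgomery, 2017). Exponentially separated weights are a standard device for threshold functions (Beigel, 1994). The asymptotic construction uses tournaments of Erdős (1963) and a decomposition theorem of Keevash (2018).

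## 3. Scores and the Approximate Power of Naive Bayes

Let $I=\{0,\dots,m\}$, with coordinate $0$ for the class. An *$i$-line* in $V^I$ is obtained by fixing all coordinates except $i$. We identify an XOR with its graph $C\subset V^I$, which meets every line exactly once, and call the points of $C$ *codewords*. Any $m$ coordinates of a uniformly random codeword are independent and uniform. A *partial XOR* is a set meeting every line at most once.

A *pattern* $x_J$ is an assignment to a set $J\subseteq I$. We write $[u]_N$ for the residue of $u$ in $\{0,\dots,N-1\}$.

Two operations will be used. *Fixing* attributes gives smaller XORs whose average error is the original error. *Splitting* an attribute replaces it by the sum modulo $n$ of two new attributes, after identifying $V$ with $\mathbb Z_n$. This gives a larger XOR with the same error.

**Definition 4** A *score of degree $k$* is a function $s(x)=\sum_J s_J(x_J)$ on $V^I$ in which each *scope* $J$ contains at most $k$ attributes, and possibly the class. A codeword is *correct* if it is the unique maximizer of $s$ on its $0$-line.

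**Lemma 1** *For every BN of order at most $k$ with $e$ context nodes, there is a score of degree $k$ that is correct wherever the BN is. If $k<m$, there is a set of at most $e+2$ attributes such that every term of this score omits one of them.*

**Proof:** Perturb the tables to make them positive while preserving the finitely many strict inequalities. Substitute the context, and add the logarithms of the tables that involve $A_0$. Each term involves at most $k$ attributes.

Suppose $k<m$, and let $A_j$ be the last of $A_0,\dots,A_m$ in a topological order. Choose one omitted attribute for the term of $A_j$, if there is such a term, and one for each term of a context node. No other table involves $A_j$. If $j\ne0$, add $A_j$ to the chosen set. If $j=0$, there are no other terms. □

In the opposite direction we use two standard constructions.

- **(C1)** Let $g$ be a real function of at most $k$ nodes. Add a binary child of these nodes that equals $1$ with probability $e^{g-\max g}$, and observe it at $1$. This adds $g$ to the log-probability, up to a constant.
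- **(C2)** Let $z$ consist of $k$ nodes, and let $y,y'$ be two more. A distribution proportional to $e^{g(z,y)+g'(z,y')}$ has a BN of order $k$. Indeed, $y$ and $y'$ are independent given $z$, so we may use a complete acyclic graph on $z$ and make $y,y'$ its children.

For a real function $\mu$ on $V^I$, its *marginal* $\mu_J(x_J)$ is its average over the points extending $x_J$. The next lemma gives a way to prove that errors must occur.

**Lemma 2** *Let $S$ be a set of correct codewords for a score $s$, and put $w=n\mathbf 1_S$. Suppose $t\ge0$ has the same marginals as $w$ on $\{1,\dots,m\}$ and on every scope of $s$. Then $t$ vanishes outside $S$.*

**Proof:** Let $x^*$ be the codeword on the $0$-line through $x$. Since $s(x^*)$ depends only on the attributes, equality of the marginals gives
$$\sum_x t(x)\bigl(s(x^*)-s(x)\bigr)=\sum_x w(x)\bigl(s(x^*)-s(x)\bigr)=0 .$$
The function $t$ vanishes on every $0$-line that misses $S$. On every other $0$-line, $s(x^*)>s(x)$ unless $x\in S$. □

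If $k<m$, taking $S=C$ and $t=1$ shows that the error cannot be zero. Fixing all but $k+1$ attributes then shows that it is at least $n^{-(k+1)}$. Thus the exact barrier remains at $k$, and approximation beyond it requires a growing alphabet.

Without context, the problem reduces to Naive Bayes on two attributes.

**Lemma 3** *Let $m\ge2$. A BN of order less than $m$ with no context nodes has error at least $\lfloor n^2/4\rfloor/n^2$ on every $n$-valued $m$-XOR. Equality is attainable for addition modulo $n$.*

**Proof:** By Lemma 1, after fixing all but two suitable attributes, the score has the form $u(a,c)+v(b,c)$. By perturbing and scaling, we may take $u,v$ to be integer-valued. Let $T$ be the set of correct pairs $(a,b)$.

In the matrix multiplication tensor $\sum X_{ac}Y_{cb}Z_{ab}$, multiply $X_{ac}$ by $\epsilon^{-u(a,c)}$ and $Y_{cb}$ by $\epsilon^{-v(b,c)}$. Multiply $Z_{ab}$ by $\epsilon^{u(a,f(a,b))+v(b,f(a,b))}$ if $(a,b)\in T$, and by zero otherwise. As $\epsilon\to0$ we obtain
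$$\sum_{(a,b)\in T}X_{a,f(a,b)}\,Y_{f(a,b),b}\,Z_{ab}.$$
No variable occurs twice, because $f$ is an XOR. Theorem 3 of Kopparty et al. (2020) says that a diagonal tensor obtained as such a limit has at most $\lceil3n^2/4\rceil$ terms.

For equality we use Strassen's construction. Take $V=\{0,\dots,n-1\}$, and let $r$ represent $x_0-x_3-\dots-x_m$ modulo $n$ in the interval $[\lfloor n/2\rfloor,\lfloor n/2\rfloor+n-1]$. The score $2rx_1+2rx_2-r^2$ has a BN of order $m-1$ by (C2). It is correct whenever $x_1+x_2$ lies in that interval, which holds for all but $\lfloor n^2/4\rfloor$ pairs. □

## 4. The Approximate Representational Power of General BNs

### 4.1 An Upper Bound

Given a family $\mathcal M$ of subsets of $I$, put $\|\mu\|=\max_{J\in\mathcal M}\max|\mu_J|$ and
$$\Phi\mu=\sum_{K}\ \sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\mu_{K'},$$
where $K$ ranges over the sets contained in some member of $\mathcal M$. The inner sums are the components of the Hoeffding decomposition. Each averages to zero over any coordinate in $K$, and those with $K\subseteq J$ add up to $\mu_J$. Hence
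$$(\Phi\mu)_J=\mu_J\quad(J\in\mathcal M),\qquad\qquad|\Phi\mu|\le3^{m+1}\|\mu\|. \tag{1}$$

**Theorem 4** *If $m\ge2k+1$, every BN of order at most $k$ has error greater than $6^{-(k+2)(2k+3)}$ on every $m$-XOR, whatever the alphabet and the context.*

**Proof:** By Lemma 1 and fixing, it suffices to treat a score of degree $k$ with $m=2k+1$. Put $\delta=6^{-(m+2)}$, and suppose the error is at most $\delta^{k+2}$.

Let $\mathcal J$ consist of the subsets of $I$ with at most $k$ attributes. The union of two members of $\mathcal J$ omits an attribute. So a random codeword is uniform on any such union.

For $J\in\mathcal J$, call $x_J$ *heavy* if more than a fraction $\delta^{k+2-|J|}$ of the codewords extending it are incorrect. By Markov's inequality:

$(*)$ A uniformly random extension of a non-heavy pattern to a larger member of $\mathcal J$ is heavy with probability at most $\delta$.

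Call a pattern or a point *clean* if none of its restrictions is heavy. Let $S$ be the set of clean correct codewords.

Suppose $J\in\mathcal J$ and $x_J$ is clean. A random codeword $y$ extending $x_J$ is incorrect with probability at most $\delta$. For each $J'\in\mathcal J$, the pattern $y_{J'}$ is a uniform extension of $x_{J\cap J'}$. By $(*)$,
$$\Pr(y\notin S)\le(1+|\mathcal J|)\delta\le2^{m+1}\delta. \tag{2}$$
The empty pattern is clean, so $S$ is nonempty.

Let $\Omega\supseteq S$ be the set of clean points whose $0$-line meets $S$, and put $\chi=\mathbf 1_\Omega$. Take $\mathcal M=\mathcal J\cup\{\{1,\dots,m\}\}$. We claim that
$$\chi_J(x_J)\ge1-2^{m+2}\delta=1-3^{-(m+2)}\qquad(x\in\Omega,\ J\in\mathcal M). \tag{3}$$
Let $y$ be a uniform point of $V^I$ extending $x_J$. By $(*)$, it fails to be clean with probability at most $2^{m+1}\delta$. If $J=\{1,\dots,m\}$, its $0$-line meets $S$. Otherwise the codeword on its $0$-line is a uniform codeword extending $x_{J\setminus\{0\}}$, and (2) applies. This proves (3).

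Put $w=n\mathbf 1_S$ and define
$$\mu^{(0)}=w-\chi,\qquad \mu^{(r+1)}=\mu^{(r)}-\chi\,\Phi\mu^{(r)} .$$
These functions are supported on $\Omega$, so their marginals vanish at patterns that do not extend to $\Omega$. The value $w_J(x_J)$ is the fraction of codewords extending $x_J$ that lie in $S$. Therefore (2) and (3) give $\|\mu^{(0)}\|\le3^{-(m+2)}$.

By (1), $\mu^{(r+1)}$ has the same marginals on $\mathcal M$ as $(1-\chi)\Phi\mu^{(r)}$. Thus (1) and (3) give $\|\mu^{(r+1)}\|\le\|\mu^{(r)}\|/3$, and so $\sum_r|\Phi\mu^{(r)}|\le1/2$. The function
$$t=\chi\Bigl(1+\sum_{r\ge0}\Phi\mu^{(r)}\Bigr)$$
is therefore nonnegative, and positive on $\Omega$. It has the same marginals as $w$ on $\mathcal M$, since $w-t=\lim\mu^{(r)}$.

By (3), a $0$-line meeting $S$ contains more than one point of $\Omega$. This contradicts Lemma 2. □

### 4.2 A BN of Order 7 That Approximates an 8-XOR

The last proof needs any two scopes to leave some coordinate uncovered. When two scopes cover all coordinates, a function of one can be nearly equal to a function of the other on the codewords. Their small difference can then carry information. The following example illustrates this idea before we use it in general.

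**Theorem 5** *For every even $n$, there are an $n$-valued $8$-XOR and a BN of order $7$, with three binary context nodes, whose error is at most $6/n$.*

**Proof:** Let $n=2N$ and $V=\mathbb Z_2\times\mathbb Z_N$. We begin with six variables $x_i=(a_i,X_i)$ and $y_i=(b_i,Y_i)$, for $i=0,1,2$. Put
$$c_i=[a_i+b_i]_2,\qquad w_i=Nc_i+[X_i+Y_i-c_i]_N,\qquad W=w_0+w_1+w_2 .$$
As either $x_i$ or $y_i$ ranges over $V$, the number $w_i$ ranges over $\{0,\dots,n-1\}$. Hence the condition $W\equiv-1\pmod n$ defines a $5$-XOR $C$.

On $C$ we have $W=n-1$ or $W=2n-1$. Let $D=c_0+c_1+c_2$. Since $ND\le W\le ND+3N-3$, the first case forces $D\le1$ and the second forces $D\ge2$.

Define
$$T_1(x)=\Bigl[1+\sum X_i\Bigr]_N,\qquad T_2(y)=\Bigl[-\sum Y_i\Bigr]_N .$$
Reducing $W$ modulo $N$ shows that $T_1\equiv T_2+D\pmod N$ on $C$. Call a codeword *exceptional* if $T_2\ge N-3$. At most a fraction $6/n$ of the codewords are exceptional, and all others satisfy $T_1=T_2+D$.

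With $\kappa=2n^2$, set
$$s=\kappa^{\,3-2T_1(x)}\bigl(1-2(W-n+1)^2\bigr)+\kappa^{-2T_2(y)}\bigl(1-2(W-2n+1)^2\bigr). \tag{4}$$
Outside $C$ both brackets are negative, so $s<0$. At a non-exceptional codeword, one bracket equals $1$ and the other equals $1-\kappa$. The ratio of the first weight to the second is $\kappa^{3-2D}$, so the positive bracket has at least $\kappa$ times the weight of the negative one. Thus $s>0$ there, and the codeword is correct.

Each monomial in the expanded brackets involves at most two of $w_0,w_1,w_2$. So every term from the first summand of (4) omits some $y_i$, and every term from the second omits some $x_i$. Collect them into six functions, each omitting one variable.

Take $x_0$ as the class and discard the function omitting it, which does not affect classification. Split each $y_i$ into two attributes, obtaining an $8$-XOR. Realize the two functions omitting $x_1$ or $x_2$ by (C2), with $z$ consisting of $x_0$ and the six new attributes. Each of the remaining three functions depends on seven nodes, and is realized by (C1). □

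**Corollary 1** *For every even $n$, some Latin hypercube of dimension five on $n$ symbols is determined by at most $6n^4$ of its $n^5$ entries.*

**Proof:** Let $C'$ be a $5$-XOR containing the exceptional codewords of $C$. Every term of (4) omits a coordinate, so $s$ has the same sum over $C$ and $C'$. But $s>0$ on $C\setminus C'$ and $s<0$ on $C'\setminus C$. Hence $C'=C$. □

### 4.3 A Matching Lower Bound

We now divide $2q$ variables into halves $x$ and $y$. We want every term of the score to involve one half and only a small part of the other.

A polynomial of small degree can test a congruence only when the corresponding integer sum is near its mean. Each half may shift the variables of the other half before summing them, but any given shift fails on some inputs. The next lemma ensures that the two halves never fail together. It also provides a function of bounded degree that tells which one has failed.

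For an integer $p\ge2$ and $j\in\mathbb Z_p$, put $\psi(j)=([j]_p+\tfrac12)/p-\tfrac12$. This function has mean zero and absolute value at most $1/2$.

**Lemma 6** *For every $p\ge2$ there are integers $R,d$ with the following property. For every positive multiple $q$ of $p^R$, there are a map $v:\mathbb Z_p^q\to\mathbb Z_p^q$ and an integer-valued function $D$ on $\mathbb Z_p^q\times\mathbb Z_p^q$, which is a sum of terms depending on at most $d$ coordinates each. Say that $b$ defeats $a$ if*
$$\Bigl|\sum_{i=1}^q\psi\bigl(b_i+v(a)_i\bigr)\Bigr|\ge\frac{2q}{p}.$$
*Then $D(a,b)>0$ whenever $b$ defeats $a$, and $D(a,b)<0$ whenever $a$ defeats $b$.*

**Proof:** Erdős (1963) proved that, for every $h$, there is a finite tournament in which any set of at most $h$ vertices is beaten by a common vertex. Take such a tournament on $\{1,\dots,R\}$ for $h=p^3$.

Choose a $q\times R$ array $(v_{ir})$ whose rows list every vector of $\mathbb Z_p^R$ equally often. Define $z(b)\in\mathbb R^R$ by
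$$z_r(b)=\frac1q\sum_i\psi(b_i+v_{ir}).$$
For fixed $j$, the $R$ functions $i\mapsto\psi(j+v_{ir})$ are orthogonal and have norm at most $1/2$ under the uniform measure on $i$. Let $\pi_j$ be the fraction of indices with $b_i=j$. Apply Bessel's inequality to the indicator of these indices, and sum over $j$. This gives
$$\|z(b)\|_2\le\tfrac12\sum_j\sqrt{\pi_j}\le\tfrac12\sqrt p .$$

Let $Z$ be the closed ball of radius $\sqrt p/2$ in $\mathbb R^R$. Say that $r$ *covers* $z\in Z$ if $r$ beats every $r'$ with $|z_{r'}|>1/p$. There are at most $p^3$ such $r'$, so every $z$ is covered. Consider the compact set
$$Y=\{(z,z')\in Z^2:\ \text{some }r\text{ covers }z\text{ and satisfies }|z'_r|\ge2/p\}.$$
Suppose $(z,z')\in Y$ with witness $r$ and $(z',z)\in Y$ with witness $r'$. Then $r$ beats $r'$ and $r'$ beats $r$, which is impossible. Thus $Y$ is disjoint from its mirror image.

By the Weierstrass approximation theorem, some polynomial $\Delta$ with rational coefficients is positive on $Y$ and negative on its mirror image. Its degree $d$ does not depend on $q$.

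For each $a$, choose $r$ covering $z(a)$ and let $v(a)$ be column $r$ of the array. Let $D(a,b)$ be $\Delta(z(a),z(b))$ multiplied by a positive integer that clears all denominators. If $b$ defeats $a$, then $(z(a),z(b))\in Y$, which gives the required signs. Each $z_r$ is a sum of functions of single coordinates, which gives the bound $d$. □

Our construction will first produce a partial XOR. We complete it using the following special case of Theorem 1.7 of Keevash (2018), stated in terms of lines in $V^L$.

A set $\mathcal L$ of lines is *balanced* if, for every pattern $x_J$, the number of its $i$-lines agreeing with $x_J$ is the same for all $i\notin J$. Its *density* $\rho$ is the fraction of all lines that it contains.

A *$j$-pencil* is a family $(\ell(a))_{a\in V}$ of $i$-lines, for some $i\ne j$, which agree outside $\{i,j\}$ and satisfy $x_j=a$ on $\ell(a)$. We call $\mathcal L$ *$(c,h)$-typical* if, for every $j$ and any $h'\le h$ distinct $j$-pencils, the number of $a$ for which all their lines $\ell(a)$ lie in $\mathcal L$ is $(1\pm h'c)\rho^{h'}n$.

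> **Keevash's theorem.** For every $L\ge3$ and $\rho_0>0$ there are $c>0$, $h$ and $n_0$ such that the following holds for $n\ge n_0$. Every balanced $(c,h)$-typical set of lines of density greater than $\rho_0$ is exactly the set of lines meeting some partial XOR.

**Lemma 7** *Fix $L\ge3$, $\Gamma$ and $0<\eta<1$, and let $n$ be sufficiently large. Let $C_0\subset V^L$ be a partial XOR that misses at most $\Gamma$ lines in each plane obtained by fixing $L-2$ coordinates. Then some XOR $C\subset V^L$ satisfies $|C\setminus C_0|\le\eta n^{L-1}$.*

**Proof:** Take $c,h$ from Keevash's theorem with $\rho_0=\eta/4$. Delete each point of $C_0$ independently with probability $\eta/2$, leaving $C_1$. Let $\mathcal L$ consist of the lines missing $C_1$.

This set is balanced. Indeed, the number of its $i$-lines agreeing with $x_J$ is $n^{L-1-|J|}$ minus the number of points of $C_1$ extending $x_J$.

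Fix $h'\le h$ distinct $j$-pencils. Discard the at most $h\Gamma$ values $a$ for which one of their lines misses $C_0$. Two pencils of the same direction have disjoint lines. For two pencils of different directions, the intersections $\ell(a)\cap\ell'(a)$ all lie on one $j$-line, so at most one of them belongs to $C_0$. Discard these values of $a$ too.

For the remaining $n-O(1)$ values, all the lines involved meet $C_0$ in distinct points. The events that all $h'$ lines at $a$ belong to $\mathcal L$ are therefore independent, each with probability $(\eta/2)^{h'}$.

There are polynomially many choices of pencils. By Hoeffding's inequality, with probability tending to one, every count is $((\eta/2)^{h'}+o(1))n$. In that event $\mathcal L$ has density $\eta/2+o(1)$ and is $(c,h)$-typical.

Keevash's theorem gives a partial XOR $C_2$ meeting exactly the lines of $\mathcal L$. Then $C=C_1\cup C_2$ is an XOR, and $|C_2|=(\eta/2+o(1))n^{L-1}$. □

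We can now prove the lower bound.

**Theorem 8** *For every $\varepsilon>0$ and every sufficiently large $k$, we have $M(k)\ge(2-\varepsilon)k$.*

**Proof:** Fix $p\ge2$ with $2/(1+12/p)>2-\varepsilon$, and take $R,d$ from Lemma 6. Let $q$ be the largest multiple of $p^R$ satisfying
$$q+12q/p+2d+2\le k. \tag{5}$$
For large $k$ we have $q\ge4p$ and $2q-1\ge(2-\varepsilon)k$. Take $v,D$ from Lemma 6 and put $H=1+\max|D|$. These objects remain fixed while an integer $N$ tends to infinity.

*The partial XOR.* Put $\nu=pN$ and
$$V=\{jN+t:\ 0\le j<p,\ \ 0\le t<N-2H\}.$$
Thus $V$ consists of $p$ blocks, and values in different blocks have cyclic distance greater than $2H$ modulo $\nu$. For $x\in V^q$, let $\bar x\in\mathbb Z_p^q$ be its vector of block indices. Write $D$ for $D(\bar x,\bar y)$, and define
$$C_0=\Bigl\{(x,y)\in V^{2q}:\ \sum x_i+\sum y_i\equiv D\pmod\nu\Bigr\}.$$

If two points of $C_0$ lie on a line, their free coordinates have cyclic distance at most $2H$. They therefore lie in the same block, give the same value of $D$, and coincide. So $C_0$ is a partial XOR.

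Given a line, write minus the sum of its fixed coordinates as $jN+t$ modulo $\nu$, with $0\le j<p$ and $0\le t<N$. If $H\le t<N-3H$, then the free value $jN+t+D$, with $D$ evaluated in block $j$, gives a point of $C_0$. Hence each plane has at most $8Hp$ lines missing $C_0$, and Lemma 7 applies.

*Two tests for membership.* Writing $v_i=[v(\bar x)_i]_p$, put
$$W=\Bigl[\sum_i(x_i-Nv_i)\Bigr]_\nu+\sum_i\,[y_i+Nv_i]_\nu .$$
Then $(x,y)\in C_0$ exactly when $(W-D)/\nu$ is an integer. Let $\Lambda$ be the set of integers within $3q/p$ of $q/2$.

Each $[y_i+Nv_i]_\nu/\nu$ is within $1/(2p)$ of $\frac12+\psi(\bar y_i+v_i)$. If $\bar y$ does not defeat $\bar x$, it follows that
$$\Bigl|\frac{W-D}{\nu}-\frac q2\Bigr|\le\frac{2q}p+\frac q{2p}+2\le\frac{3q}p. \tag{6}$$
Define
$$\Pi(X)=\prod_{\ell\in\Lambda}(X-\ell\nu),\qquad Q_1=\Pi'(W)^2-4\bigl(\Pi(W)-D\,\Pi'(W)\bigr)^2 .$$
We use this expression, rather than $\Pi(W-D)$, so that the degrees of $\Pi$ and $D$ add instead of multiplying.

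We claim that, for large $N$, $Q_1>0$ if $W-D\in\nu\Lambda$, and $Q_1<0$ otherwise. Write $W=\ell\nu+u$, where $\ell\nu$ is a nearest root of $\Pi$. Since $H<\nu/2$, the condition $W-D\in\nu\Lambda$ is equivalent to $u=D$.

If $u=0$, then $Q_1=\Pi'(W)^2(1-4D^2)$ and $\Pi'(W)\ne0$, so the claim holds.

If $u\ne0$, every other root is at distance at least $\nu/2$ from $W$. Hence $\Pi'(W)/\Pi(W)=1/u+\xi$ with $|\xi|\le2|\Lambda|/\nu$. Consequently
$$\frac{Q_1}{\Pi(W)^2}=\varphi(1/u+\xi),\qquad\text{where }\ \varphi(r)=r^2-4(1-Dr)^2 .$$
Now $\varphi(1/u)=(1-4(u-D)^2)/u^2$. This is at least $H^{-2}$ when $u=D$. When $u\ne D$, it is at most $-3(H+1)^{-2}$, because $|u|\le(H+1)|u-D|$. On $[-2,2]$, the function $\varphi$ has a Lipschitz constant depending only on $H$. Since $\xi\to0$ uniformly, the claim follows.

Thus $Q_1$ is a nonzero integer and is negative outside $C_0$. By (6), it is positive at every point of $C_0$ where $\bar y$ does not defeat $\bar x$.

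Define $Q_2$ by exchanging $x$ and $y$ in the definition of $W$, while keeping the same $D=D(\bar x,\bar y)$. It is a nonzero integer, negative outside $C_0$, and positive at every point of $C_0$ where $\bar x$ does not defeat $\bar y$.

*The score.* Put $T_1(x)=[\sum x_i]_\nu$ and $T_2(y)=[-\sum y_i]_\nu$. Choose $\kappa$ larger than all values of $|Q_1|$ and $|Q_2|$, and set
$$s=\kappa^{-T_1(x)}Q_1+\kappa^{-T_2(y)}Q_2 .$$
Outside $C_0$ we have $s<0$. All but at most $2Hn^{2q-2}$ points of $C_0$ satisfy $H\le T_2<\nu-H$, and hence $T_1-T_2=D$. At these points $s>0$, as there are only three cases.

1. If neither half defeats the other, both summands are positive.
2. If $\bar y$ defeats $\bar x$, then $D\ge1$ and $\bar x$ does not defeat $\bar y$. So $Q_2\ge1$, and its weight is at least $\kappa$ times that of $Q_1$.
3. If $\bar x$ defeats $\bar y$, then $D\le-1$, and the same argument applies with $Q_1$ and $Q_2$ exchanged.

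Let $C$ be the $(2q-1)$-XOR supplied by Lemma 7. A point of $C\cap C_0$ with $s>0$ uniquely maximizes $s$ on every line through it, since the other points of those lines lie outside $C_0$. Whichever coordinate is the class, the error is therefore at most $\eta+2H/n$. This can be made arbitrarily small.

*The network.* Each term of $W$ depends on $x$ and at most one coordinate of $y$. So each term of $\kappa^{-T_1}Q_1$ depends on $x$ and at most $2(|\Lambda|+d)$ coordinates of $y$. The symmetric statement holds for the other summand.

Since $|\Lambda|\le6q/p+1$, inequality (5) shows that every term involves at most $k$ nodes. Start with $2q$ independent uniform nodes and apply (C1) to each term. □

Theorems 4 and 8 together give our main result.

**Corollary 2** *$M(k)\le2k$ for every $k\ge1$, and $M(k)/k\to2$.*

### 4.4 BNs with at Most Two Context Nodes

The score (4) has degree four and approximates a $5$-XOR. We now show that no smaller degree can pass the exact barrier. The proof refines that of Theorem 4 by allowing some planes to lose most of their codewords.

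**Theorem 9** *There is an absolute constant $\eta_0>0$ such that every score of degree three has error at least $\eta_0$ on every $4$-XOR.*

**Proof:** Choose positive constants $\gamma,\theta,\theta',\eta_0$ in this order, each sufficiently small in terms of its predecessors. All constants in $O(\cdot)$ are absolute. Suppose the error $\eta$ is less than $\eta_0$. It is positive by Lemma 2.

Let $E_i$ denote averaging over coordinate $i$. For $S\subseteq C$ and distinct $i,j,l$, put
$$w=n\mathbf 1_S,\qquad h_i=E_iw,\qquad d_{ij}=E_iE_jw,\qquad\rho_{ijl}=1-E_iE_jE_lw .$$
Thus $h_i$ indicates whether an $i$-line meets $S$. Call $ij$ *thin* at a point if $0<d_{ij}<1-\gamma$ there.

*Step 1: Choosing $S$.* We find a set $S$ of at least $(1-\gamma^2)n^4$ correct codewords such that, at every point of $S$ and for all distinct $i,j,l$:

- **(a)** $\rho_{ijl}\le\gamma^4$;
- **(b)** if $ij$ is thin, then $d_{ij}^2\ge\rho_{ijl}$ and $1-d_{il}\le\gamma d_{ij}$.

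Start with $C$ and delete the incorrect codewords. Call these, and those removed by rule 3 below, *singly deleted*. Let $\beta$ be their current fraction in $C$, and $\beta_J(x_J)$ their fraction among the codewords extending $x_J$.

We will also mark some patterns. Let $\alpha_i(x_i)$ be the sum, over $j\ne i$, of the fraction of values $x_j$ for which $(x_i,x_j)$ is marked. Repeatedly apply the first available rule.

1. Mark an unmarked pattern $x_J$ with $|J|=2$ and $\beta_J(x_J)>\theta$. Delete all codewords extending it.
2. Mark an unmarked value $x_i$ with $\alpha_i(x_i)>\theta'$. Delete all codewords extending it.
3. Delete one codeword violating (b).

By Markov's inequality, at most a fraction $\beta/\theta$ of the patterns on any pair are marked. So $\alpha_i$ has mean at most $4\beta/\theta$. The marked fractions, summed over all pairs and all single coordinates, are therefore at most $\lambda=30\beta/(\theta\theta')$.

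Suppose rules 1 and 2 are unavailable, $x\in S$, and $J=\{a,b\}$ is the complement of $\{i,j,l\}$. Any four coordinates of a codeword are independent, so a union bound gives
$$\rho_{ijl}(x)\le\beta_J(x_J)+\alpha_a(x_a)+\alpha_b(x_b)+\lambda, \tag{7}$$
where the first three summands are at most $\theta,\theta',\theta'$.

Charge each use of rule 3 to a violating triple $(i,j,l)$ and the complementary pattern $x_J$. The codewords extending $x_J$ form a Latin square, with rows indexed by $x_l$ and columns by $x_j$. The surviving fractions in a row and a column are $d_{ij}$ and $d_{il}$.

At any given time, let $\rho$ be the value of $\rho_{ijl}$ just before the latest charge to this triple and pattern. Put $\tau=\sqrt{\rho/\gamma}$. We count the charged codewords as follows.

- They lie in rows that have lost more than a fraction $\gamma$. There are at most $\tau^2n$ such rows.
- In each row, at most $\tau n$ deletions occur while $d_{ij}\le\tau$.
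- A violation with $d_{ij}>\tau$ requires $1-d_{il}>\gamma\tau$. At most $\tau n$ columns have lost that much.

Hence at most $2\tau^3n^2$ deletions are charged to this triple and pattern. By (7),
$$\rho^{3/2}\le2\bigl(\sqrt\theta\,\beta_J+\sqrt{\theta'}(\alpha_a+\alpha_b)+\lambda^{3/2}\bigr),$$
and the right side only increases with time. Summing the charges shows that, at every time,
$$\beta-\eta\le O(\gamma^{-3/2})\left(\sqrt\theta\,\beta+\frac{\sqrt{\theta'}}{\theta}\,\beta+\Bigl(\frac{\beta}{\theta\theta'}\Bigr)^{3/2}\right).$$
By our choice of constants, the right side is less than $\beta/2$ when $0<\beta\le2\eta_0$. Since $\beta$ starts at $\eta$ and grows one codeword at a time, it never reaches $2\eta$.

The process therefore ends with (b), with (a) by (7), and with a total deleted fraction of at most $\beta+\lambda\le\gamma^2$.

*Step 2: Estimates along lines.* Put $\chi=\prod_ih_i$, which equals $1$ on $S$. Let $\sigma_{ij}=1/d_{ij}$ where $ij$ is thin, and $\sigma_{ij}=0$ elsewhere.

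Consider an $i$-line meeting $S$. Each $d_{ij}=E_ih_j$ is positive and constant on it. Call the line *thin* if some $ij$ is thin on it, and *ordinary* otherwise. On a thin line, (b) shows that $j$ is unique. A union bound and (b) give
$$E_i(1-\chi)\le4\gamma\ \ \text{on ordinary lines},\qquad E_i(h_j-\chi)\le3\gamma d_{ij}\ \ \text{on thin lines}. \tag{8}$$
On both kinds of line,
$$E_i\sigma_{jl}\le\gamma\qquad\text{for all distinct }j,l\ne i. \tag{9}$$
Indeed, $jl$ is thin on at most a fraction $\rho_{ijl}/\gamma$ of the line. Each such point agrees outside $\{j,l\}$ with a point of $S$, so (b) gives $d_{jl}\ge\sqrt{\rho_{ijl}}$ there. Now apply (a).

*Step 3: Correcting the marginals.* Let $\mathcal M$ consist of the five sets $I\setminus\{i\}$. Put $t_0=\chi\max(1,\max_{ij}\sigma_{ij})$. By (8) and (9), $\|w-t_0\|=O(\gamma)$.

Let $\mu$ be supported on $\{\chi=1\}$, so its averages vanish on lines missing $S$. Put $\mu'=\mu-\chi\Phi\mu$. By (1) and (8), $\|\mu'\|=O(\|\mu\|)$, and $\mu'$ has average $O(\gamma\|\mu\|)$ on ordinary lines. To repair the thin lines, define
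$$g_{ij}=\sigma_{ij}\bigl(E_i\mu'+E_j\mu'-\sigma_{ij}E_iE_j\mu'\bigr),\qquad\mu''=\mu'-\chi\sum_{i<j}g_{ij}.$$
The function $E_j\mu'$ vanishes where $h_j=0$, so $|E_iE_j\mu'|\le d_{ij}\|\mu'\|$. Hence $|g_{ij}|\le3\sigma_{ij}\|\mu'\|$. On an $i$-line where $ij$ is thin, direct substitution gives $E_i(h_jg_{ij})=E_i\mu'$. Using (8) and (9) again, we obtain
$$\|\mu''\|=O(\gamma\|\mu\|),\qquad|\mu-\mu''|\le O(\|\mu\|)\,t_0 .$$

Iterate $\mu\mapsto\mu''$, starting from $w-t_0$, and add all the differences $\mu-\mu''$ to $t_0$. The result is a function $t=(1+O(\gamma))t_0\ge0$ with the same line averages as $w$.

Finally, since $|S|\ge(1-\gamma^2)n^4$, Markov's inequality shows that all but a fraction $4\gamma+\gamma^2$ of the $0$-lines meet $S$ and are ordinary. By (8), $t$ is positive at more than one point of such a line. This contradicts Lemma 2. □

**Corollary 3** *A BN of order less than $m$ with at most two context nodes has error at least $\eta_0$ on every $m$-XOR. Moreover, $M(k)=k$ for $k=1,2,3$.*

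**Proof:** Suppose first that $m\le4$, with any number of context nodes. Every term of the score in Lemma 1 omits an attribute. Split attributes until there are four, and apply Theorem 9. This also proves the second assertion, since larger XORs reduce to $m=k+1$ by fixing.

If $m>4$ and $e\le2$, Lemma 1 supplies four attributes such that every term omits one of them. Fix the others and apply Theorem 9. □

## 5. Conclusions

We have compared exact and approximate representation of many-valued XORs, with uniformly distributed examples, growing alphabets and observed context nodes. Exact representation stops at $k$ attributes, while approximation of suitably chosen XORs stops at $(2-o(1))k$. Three is the smallest number of context nodes for which the two notions can differ. Thus the fixed attributes, which do not affect Ling and Zhang's exact bound, are decisive for approximation.

Our constructions use extremely small probabilities and specially designed XORs. They describe what BNs can represent, and we make no claim that these networks can be learned from data.

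Two questions remain open. The first is the growth of $2k-M(k)$, which we only show to be nonnegative and $o(k)$. The second is the smallest $k$ with $M(k)>k$, which lies between $4$ and $7$.

## References

J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

R. Bean. A counting proof for the smallest critical set in a Latin square. arXiv:2610.18199, 2026.

R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47, 1963.

H. Hatami and Y. Qian. Teaching dimension, VC dimension and critical sets for Latin squares. arXiv:1606.00032, 2016.

P. Keevash. The existence of designs II. arXiv:1802.05900, 2018.

S. Kopparty, G. Moshkovitz and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472, 2020.

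C. X. Ling and H. Zhang. The representational power of discrete Bayesian networks. *Journal of Machine Learning Research*, 3:709–721, 2002.

R. Montgomery. Fractional clique decompositions of dense partite graphs. *Combinatorics, Probability and Computing*, 26, 2017.

A. Nakamura, M. Schmitt, N. Schmitt and H. U. Simon. Inner product spaces for Bayesian networks. *Journal of Machine Learning Research*, 6:1383–1403, 2005.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

G. Varando, C. Bielza and P. Larrañaga. Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16:2725–2749, 2015.

G. Varando, C. Bielza, P. Larrañaga and E. Riccomagno. Markov property in generative classifiers. arXiv:1811.04759, 2018.
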